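# A sharp limit on doubly robust sensitivity analysis for monotonicity in multi-arm trials with outcomes truncated by death

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are truncated by death, survivor average causal effects are often identified under principal ignorability and monotonicity. For trials with $J$ arms, Tong et al. (2024) relaxed monotonicity in a way that keeps double robustness but fits only some values of the conditional survival probabilities. We determine how much of this restriction can be removed. Under randomization and principal ignorability, we consider every sensitivity model that specifies the principal scores as a function of the $J$ conditional survival probabilities. If such a model allows doubly robust estimation of all stratum-specific contrasts, then the probabilities it fits occupy at most a fraction $(J+1)^{(J+1)/2}/(2^JJ!)$ of the unit cube. This bound is attained if and only if a Hadamard matrix of order $J+1$ exists. It is sharp within a factor of 16 for $J\le 663$ and within a factor $\exp\{o(J)\}$ in general, whereas the existing model occupies at most $1/J!$. With two arms the optimum is $1/2$. We also bound the cost of fitting more. Suppose the survival probabilities are arbitrary functions of a continuous covariate with values in an interval of length $r$. Then no cross-world assumption fitting all of them allows the pairwise survivor proportions to be estimated with worst-case average error below $(Jr^2-1)/\{4(J-1)\}$. For the interval centered at $1/2$, conditional independence achieves $r^2/4$ in large samples.

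*Keywords:* Brascamp–Lieb inequality; Double robustness; Hadamard matrix; Minimax lower bound; Principal stratification; Sensitivity analysis.

## 1 Introduction

An outcome measured at the end of a trial is undefined for participants who have died. Principal stratification (Frangakis and Rubin, 2002) deals with this by comparing treatments within groups defined by survival under every arm. Each participant reveals survival under one arm only, so the data identify the marginal survival probabilities but not their joint distribution. Monotonicity is the usual assumption that supplies the joint distribution, and a sensitivity analysis replaces it with another.

Existing replacements are of two kinds. The first fixes the size of the harmed strata, either relative to a reference stratum (Ding and Lu, 2017; Jiang et al., 2022) or absolutely (Codi et al., 2026). For multi-arm trials, Luo et al. (2023) allowed certain adjacent violations. Tong et al. (2024) allowed all violations and showed that their estimator remains doubly robust. Models of this kind imply negative probabilities for some survival profiles, so the data can refute them. The second kind includes conditional independence (Hayden et al., 2005) and the two-arm odds ratio model (Tong et al., 2025; Chen et al., 2026), which fit every survival profile. The parametric estimator of Tong et al. (2025), however, is only conditionally doubly robust. These results, summarized in Table 1, concern particular models and estimators. They leave open how large a range of profiles a doubly robust analysis could fit.

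**Table 1.** Sensitivity models for monotonicity. The last row is the fraction of survival profiles fitted at a fixed sensitivity parameter. Its first two entries follow from Example 1.

| | Jiang et al. (2022) | Tong et al. (2024) | Tong et al. (2025) | This article |
|---|---|---|---|---|
| *Arms* | 2 | $J$ | 2 | $J$ |
| *Model* | Ratio | Ratios | Odds ratio | All doubly robust models |
| *Doubly robust* | Yes | Yes | Conditionally | Yes |
| *Fraction fitted* | $\le 1/2$ | $\le 1/J!$ | 1 | $\le \dfrac{(J+1)^{(J+1)/2}}{2^JJ!}$ |

In this article, we optimize over the sensitivity model and the estimator together. When a Hadamard matrix of order $J+1$ exists, the volume $1/J!$ can be multiplied by $(J+1)^{(J+1)/2}/2^J$. It can never be multiplied by more. The factor is 2 for three arms and 32 for seven. We then show that giving up exact robustness, or restricting attention to pairwise effects, does not change the order of the limit. If $r^J$ denotes the volume fitted, the transition occurs at $r$ of order $J^{-1/2}$, and beyond it the best worst-case error is of order $r^2$.

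Several ideas come from earlier work. Hiding structure on a fine partition of the covariate space is due to Robins and Ritov (1997). Hadamard's bound for simplices inside a cube is classical (Hudelson et al., 1996). Our sets can be polytopes with many more facets, and we show that they can be larger than every such simplex. Walkup (1968) found a related phenomenon for sections of a simplex. We handle general polytopes by combining the change of basis of Lewis (1978) with the inequality of Brascamp and Lieb (1976), following the method of Ball (1991) and the transport proof of Barthe (1998). The same geometric objects appear in physics as joint measurements (Jenčová, 2018). In our language, Bluhm et al. (2022) show that a central cube must be shrunk to side $1/J$ to be fitted. We are not aware of a volume bound in either literature.

Section 2 sets up the problem. Section 3 gives the volume bound and examples that attain or approach it. Section 4 bounds the estimation error for larger sets. Section 5 gives numerical values, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

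## 2 Notation, causal estimands, and assumptions

We observe $n$ independent copies of covariates $X$, a treatment $Z\in\{1,\dots,J\}$ with $J\ge2$, survival $S=S(Z)$, and, when $S=1$, an outcome $Y=Y(Z)$. The principal stratum is $G=(S(1),\dots,S(J))\in\{0,1\}^J$. Write
$$p_z(X)=\Pr(S=1\mid Z=z,X),\qquad m_z(X)=E(Y\mid Z=z,S=1,X).$$
We call $p(X)=(p_1(X),\dots,p_J(X))$ the survival profile. For a stratum $g$ with $g_z=g_{z'}=1$ and $\Pr(G=g)>0$, the estimands are
$$\mu_g(z)=E\{Y(z)\mid G=g\},\qquad \Delta_g(z,z')=\mu_g(z)-\mu_g(z').$$

**Assumption 1** (*Randomization*). $Z$ is independent of $X$ and all potential outcomes, and $\pi_z=\Pr(Z=z)>0$ is known.

**Assumption 2** (*Extended Principal Ignorability*). $E\{Y(z)\mid G=g,X\}=m_z(X)$ whenever $g_z=1$.

A *sensitivity model* is a pair $(K,C)$. Here $K\subset[0,1]^J$ is a nonempty Borel set, and $C=(C_g)_{g\in\{0,1\}^J}$ is a Borel map satisfying
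$$C_g(p)\ge0,\qquad \sum_gC_g(p)=1,\qquad \sum_gC_g(p)\,g=p\qquad(p\in K).\tag{1}$$

**Assumption 3** (*Sensitivity Model*). Almost surely, $p(X)\in K$ and $\Pr(G=g\mid X)=C_g\{p(X)\}$ for all $g$.

Under these assumptions,
$$\mu_g(z)=E[C_g\{p(X)\}m_z(X)]\big/E[C_g\{p(X)\}].$$
The set $K$ contains the profiles that the model fits, and $|K|$ denotes its volume. We call the model *affine* if every $C_g$ is the restriction to $K$ of an affine function, which we also denote by $C_g$.

**Example 1.** Monotonicity is affine, with $K=\{0\le p_1\le\dots\le p_J\le1\}$ and $|K|=1/J!$. The model of Tong et al. (2024) chooses a monotone reference stratum $g_0$ and sets $C_g=\rho_gC_{g_0}$ for each non-monotone $g$. For fixed $\rho_g\ge0$, the permitted stratum distributions are the mixtures of the other $J$ monotone strata and one distribution proportional to $\delta_{g_0}+\sum_g\rho_g\delta_g$. Hence $K$ is the monotone simplex with the vertex $g_0$ moved to the mean of that distribution.

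The move multiplies the volume by the absolute barycentric coordinate of the new vertex with respect to $g_0$. This coordinate is a difference of consecutive entries of $(0,p_1,\dots,p_J,1)$, so it lies in $[-1,1]$. Thus $|K|\le1/J!$ for every choice of $g_0$ and $\rho$.

All our statistical lower bounds use the following distributions. Let $X=(W,U)$, where $W$ is uniform on $\{-1,1\}$ and $U$ is independently uniform on $[0,1)$. For $s\in\{-1,1\}^J$, let $Y(z)\in\{-1,1\}$ have mean $s_zW/2$ given $(X,G)$ whenever $S(z)=1$. We write $P_{p,s}$ for the resulting observed-data distribution when the profile is the function $p$. Estimators may use $s$. They therefore know the covariate distribution and the conditional distribution of the outcome, and only $p$ is unknown.

## 3 Limits on doubly robust sensitivity models

### 3.1 A criterion for double robustness

A doubly robust estimator must be root-$n$ consistent when the outcome model is correct, whatever the survival profile. We first reduce this requirement to geometry. For bounded working functions $\tilde m_z$ and $\tilde p_z$, with $\tilde p_z$ bounded away from zero, let $\tilde\psi$ have coordinates
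$$\tilde\psi_z=\mathbf 1(Z=z)\{S-\tilde p_z(X)\}/\pi_z+\tilde p_z(X).$$

**Proposition 1** (*Affine Criterion*). Suppose Assumptions 1–3 hold.

(a) If the model is affine, then
$$\xi=\frac{C_g\{\tilde p(X)\}\mathbf 1(Z=z)S}{\pi_z\tilde p_z(X)}\{Y-\tilde m_z(X)\}+\{\tilde m_z(X)-\mu_g(z)\}C_g(\tilde\psi)$$
has mean zero whenever $\tilde p=p$ or $\tilde m_z=m_z$.

(b) If the model is not affine, there are $g$, $z\ne z'$ and $s$ with the following property. For every sequence of estimators $\widehat\Delta_n$ and every positive sequence $r_n\to0$, there is a single $K$-valued function $p$ with $\Pr(G=g)>0$ such that, under $P_{p,s}$,
$$\limsup_{n\to\infty}\Pr\{|\widehat\Delta_n-\Delta_g(z,z')|>r_n\}\ge1/2.$$

Part (a) is the estimating equation of Tong et al. (2024), written for a general affine model. Part (b) excludes every estimator and every rate of convergence. Because the outcome distribution is known in (b), reparametrizing the outcome model cannot help. The affine models are therefore exactly those that allow doubly robust estimation of all contrasts.

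### 3.2 The Hadamard bound

Let $V_J$ be the supremum of $|K|$ over affine models, and put
$$H_J=\frac{(J+1)^{(J+1)/2}}{2^JJ!},\qquad v_g=(1,2g_1-1,\dots,2g_J-1)^\top.$$
A Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows. After changing the signs of some rows, the rows of a Hadamard matrix of order $J+1$ are $\{v_g:g\in\mathcal H\}$ for a set $\mathcal H$ of $J+1$ strata. It defines the affine model
$$C_g(p)=\frac{\mathbf 1(g\in\mathcal H)}{J+1}\Big\{1+\sum_{z=1}^J(2g_z-1)(2p_z-1)\Big\},\qquad K=\operatorname{conv}\mathcal H.\tag{2}$$

**Theorem 1** (*Hadamard Bound*). Every affine sensitivity model satisfies $|K|\le H_J$. Some affine model attains equality if and only if a Hadamard matrix of order $J+1$ exists. Every model attaining equality has the form (2), up to a null set of profiles.

The theorem allows all $2^J$ strata to be present. Since $H_J<1$, no sensitivity model that fits every profile is doubly robust for all contrasts. More specifically, the set on which all the affine functions $C_g$ are nonnegative is closed and convex. If the convex hull of the support of $p(X)$ has volume above $H_J$, then no affine model fits the population.

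The failure is not caused by survival probabilities near zero or one. If $|K|>H_J$, Proposition 1(b) applies to $K\cap(0,1)^J$, and the profile constructed in its proof takes finitely many values.

### 3.3 Sharpness for other numbers of arms

When no Hadamard matrix of order $J+1$ is available, we take a larger one, construct (2), and fix the extra survival probabilities at $1/2$.

**Theorem 2** (*Sharpness*).

(a) If a Hadamard matrix of order $J+1+d$ exists for an integer $d\ge0$, then
$$(2\pi)^{-d/2}H_J\le V_J\le H_J.$$
Consequently $V_J>H_J/16$ for $J\le663$. As $J\to\infty$, $V_J=H_J\exp\{-o(J)\}$ and $V_J^{1/J}\sim \mathrm e/(2\sqrt J)$.

(b) $V_2=1/2$.

(c) $V_6\ge10/6!$, whereas every six-arm model using at most seven strata has $|K|\le9/6!$.

For comparison, Example 1 has $|K|^{1/J}\le(J!)^{-1/J}\sim\mathrm e/J$. By (b), monotonicity already has the largest possible volume in a two-arm trial. By (c), the problem differs from finding the largest simplex in the cube, so Theorem 1 does not follow from Hadamard's inequality alone.

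## 4 Estimation error beyond the bound

An analyst might accept a small bias, or be interested only in the pairwise quantities
$$\theta_{zz'}=\Pr\{S(z)=S(z')=1\},\qquad \Delta_{zz'}=E\{Y(z)-Y(z')\mid S(z)=S(z')=1\}.$$
Write $\operatorname{av}$ for the average over ordered pairs $z\ne z'$. We consider the risks
$$R_\theta=E\operatorname{av}|\widehat\theta_{zz'}-\theta_{zz'}|,\qquad R_\Delta=E\operatorname{av}\,\theta_{zz'}|\widehat\Delta_{zz'}-\Delta_{zz'}|.$$
The weight $\theta_{zz'}$ prevents nearly empty strata from driving the second risk.

For nonempty compact $K$ and $q\in\operatorname{conv}K$, define
$$L_q=\{u:q\pm u\in\operatorname{conv}K\},\qquad h_q(a)=\max_{u\in L_q}a^\top u.$$
With $A$ uniform on $\{-1,1\}^J$, set
$$w(K)=\sup_q\frac2J\,E\,h_q(A),\qquad B(K)=\frac{Jw(K)^2-1}{4(J-1)}.$$
A cube with sides of length $r$ parallel to the axes has $w(K)=r$.

**Theorem 3** (*Error Beyond the Bound*). Let $K\subset[0,1]^J$ be nonempty and compact. Then $w(K)\ge|K|^{1/J}/(\pi\mathrm e)$, and the following hold.

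(a) Fix $s$. Let $\mathcal M$ be any collection of full-data distributions satisfying Assumption 1 that produces $P_{p,s}$ for every Borel $K$-valued $p$. For every $n$ and every estimator, $\sup_{\mathcal M}R_\theta\ge B(K)$.

(b) Under any sensitivity model $(K,C)$, for every $n$ and every estimator, $\sup_{p,s}R_\Delta\ge B(K)/4$.

(c) Under an affine model, both risks can be made $O(n^{-1/2})$. Under conditional independence on $K=[(1-r)/2,(1+r)/2]^J$, there are estimators with
$$R_\theta\le r^2/4+O(n^{-1/2}),\qquad R_\Delta\le r^2+O(n^{-1/2}).$$
These bounds are uniform over the distributions $P_{p,s}$, for fixed $J$ and a fixed model.

Part (a) does not require Assumption 3. It covers any cross-world assumption, including one that depends on the whole observed distribution. For the central cube, its bound equals the limit $r^2/4$ in (c) when $r=1$, and tends to that limit as $J\to\infty$ for each fixed $r$.

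Theorems 2 and 3 together locate the transition. Consider the smallest large-sample worst-case value of $R_\Delta$ among compact models with $|K|\ge r^J$. It is zero for $r\le c/\sqrt J$, where $c>0$ is an absolute constant. It lies between $r^2/(32\pi^2\mathrm e^2)$ and $r^2$ for $\sqrt2\,\pi\mathrm e/\sqrt J\le r\le1$. The last range is nonempty only for large $J$, but the bound for cubes is informative whenever $r>J^{-1/2}$.

## 5 Numerical illustration

Table 2 evaluates the bounds. Any nondegenerate simplex with vertices in $\{0,1\}^J$ gives an affine model through its barycentric coordinates. The lower bounds for $J=4,5$ use the largest determinants of zero–one matrices of those orders, which are 3 and 5 (Williamson, 1946).

**Table 2.** The largest possible volume relative to the volume $1/J!$ of monotonicity. Upper bounds are rounded up.

| $J$ | 2 | 3 | 4 | 5 | 6 | 7 | 11 |
|---|---|---|---|---|---|---|---|
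| Lower bound on $J!\,V_J$ | 1 | 2 | 3 | 5 | 10 | 32 | 1458 |
| Upper bound on $J!\,V_J$ | 1 | 2 | 3.50 | 6.75 | 14.18 | 32 | 1458 |
| Upper bound on $V_J$ (%) | 50 | 33.4 | 14.6 | 5.63 | 1.97 | 0.64 | 0.004 |

**Example 2.** Consider four arms, as in the toxicology study analyzed by Tong et al. (2024). Their model fits at most 4.2% of profiles at any fixed parameter value. The affine model on the strata $1111$, $1000$, $0100$, $0010$, $0001$ fits 12.5%, and no affine model fits more than 14.6%.

Now let each conditional survival probability range freely over $[0.1,0.9]$. Every cross-world assumption fitting all these profiles has worst-case $R_\theta\ge0.13$ at every sample size. Conditional independence achieves $0.16$ in the limit.

## 6 Discussion

A doubly robust sensitivity analysis for monotonicity necessarily makes a strong testable claim about the survival probabilities when there are several arms. The constraints $C_g\{p(X)\}\ge0$ should therefore be examined across covariate values as well as on average. An analyst who needs a model that fits every profile must rely on some knowledge of $p$, such as a parametric form or smoothness. Our lower bounds do not apply once such knowledge is assumed.

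We took the sensitivity parameters to be constant. Suppose they depend on additional covariates whose distribution is unrestricted. Holding those covariates fixed in our constructions shows that the results apply at each of their values. The lower bounds also apply to observational models that include randomization as a special case.

Volume weights all profiles equally, which may not reflect a given application. The models (2) show what is mathematically possible, and their strata need not be scientifically plausible. We have not determined $V_J$ exactly when $J>2$ and no Hadamard matrix of order $J+1$ exists. The first open case is $J=4$.

---

# SUPPLEMENTARY MATERIAL

## S1 Summary

Section S2 proves Proposition 1 using a lemma that is needed again for Theorem 3. Sections S3, S4 and S5 prove Theorems 1, 2 and 3. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb P_n$ for the sample average.

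## S2 Proof of Proposition 1

**Lemma 1.** Fix $s$, an interval $D\subset[0,1)$, an integer $M\ge1$, and finitely supported distributions $\lambda_1,\lambda_{-1}$ on $K$ with the same mean $q$. There is a random $K$-valued step function $p$ on $\{-1,1\}\times D$ with two properties.

(i) For every realization and $j=\pm1$, the distribution of $p(X)$ given $W=j$ and $U\in D$ is $\lambda_j$.

(ii) Fix any values of $p$ for $U\notin D$. The mixture of $P_{p,s}^n$ over realizations is within total variation distance $n^2/(2M)$ of the sample distribution obtained by setting $p=q$ for $U\in D$.

*Proof.* Choose step functions $f_j:[0,1)\to K$ that map the uniform distribution to $\lambda_j$. Divide $D$ into $M$ equal cells, and give each cell an independent uniform shift $\omega\in[0,1)$. If $u$ has relative position $t\in[0,1)$ in its cell, set $p(j,u)=f_j\{(t+\omega)\bmod1\}$. This gives (i).

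The probability that two of $U_1,\dots,U_n$ share a cell is at most $n^2/(2M)$ and does not depend on $p$. Condition on covariates and treatments for which no cell is shared. The vectors $p(X_i)$ with $U_i\in D$ are then independent with mean $q$. The likelihood of unit $i$ is affine in $p(X_i)$, because only one survival indicator is observed and the outcome distribution is fixed. Averaging over the shifts thus replaces each of these vectors by $q$. This gives (ii). ∎

*Proof of part (a).* We have $E(\tilde\psi\mid X)=p(X)$, so affinity gives $E\{C_g(\tilde\psi)\mid X\}=C_g\{p(X)\}$. Suppressing $X$,
$$E\xi=E\big[\{C_g(\tilde p)\,p_z/\tilde p_z-C_g(p)\}(m_z-\tilde m_z)\big].$$
This vanishes in both cases.

*Proof of part (b).* If $C_g$ were affine for every $g$ with at least two ones, then (1) would make the remaining coordinates affine too. So some non-affine $C_g$ has $g_z=g_{z'}=1$ with $z\ne z'$.

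Since $C_g$ is not affine, there are finitely many $q_i\in K$ and reals $t_i$ with
$$\sum_i t_i(1,q_i)=0,\qquad \sum_i t_iC_g(q_i)\ne0.$$
Otherwise $(1,q)\mapsto C_g(q)$ would extend to a linear map. Normalizing the positive and negative parts of $t$ gives distributions $\lambda_+$ and $\lambda_-$ with the same mean and with different values $\nu_\pm=\int C_g\,d\lambda_\pm$. Put $\kappa=(\nu_+-\nu_-)/(\nu_++\nu_-)\ne0$. Choose $s_z=1$ and $s_{z'}=-1$, so that $m_z-m_{z'}=W$.

Choose increasing $n_k$ with $r_{n_k}<|\kappa|2^{-k}$, and draw independent uniform signs $\epsilon_k$. On $D_k=[2^{-k},2^{1-k})$, apply Lemma 1 with $M=kn_k^2$, using $\lambda_+$ when $W=\epsilon_k$ and $\lambda_-$ otherwise. Use independent shifts for different $k$. Every realization has
$$\Pr(G=g)=\frac{\nu_++\nu_-}2>0,\qquad \Delta_g(z,z')=\kappa\sum_{k\ge1}2^{-k}\epsilon_k.$$

Condition on all signs and shifts outside $D_k$. The two values of $\epsilon_k$ give estimands that differ by $2|\kappa|2^{-k}$. At sample size $n_k$, they give mixtures within total variation distance $1/k$. Hence the prior average of
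$$P_{p,s}^{n_k}\big\{|\widehat\Delta_{n_k}-\Delta_g(z,z')|\ge|\kappa|2^{-k}\big\}$$
is at least $(1-1/k)/2$. By the reverse Fatou lemma, the upper limit of these probabilities as $k\to\infty$ has prior mean at least $1/2$. It is therefore at least $1/2$ for some realization. ∎

## S3 Proof of Theorem 1

We use two lemmas. The first is the change of basis of Lewis (1978). The second is the case of the Brascamp–Lieb inequality that we need, with the proof of Barthe (1998).

**Lemma 2.** Let nonzero vectors $b_1,\dots,b_k$ span $\mathbb R^N$. There is an invertible matrix $T$ such that $T^\top b_i=c_iu_i$, where
$$c_i>0,\qquad \|u_i\|=1,\qquad \sum_ic_iu_iu_i^\top=I_N.\tag{3}$$
In particular, $\sum_ic_i=N$.

*Proof.* The function $\sum_i\|T^\top b_i\|$ is a norm on matrices. Hence $\sum_i\|T^\top b_i\|-\log|\det T|$ attains its minimum over invertible $T$. At a minimizer, differentiating along $T(I_N+\epsilon R)$ gives $\sum_ic_iu_i^\top Ru_i=\operatorname{tr}R$ for every matrix $R$. This is (3), and taking its trace gives the last claim. ∎

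Under (3), expanding the square shows that for any reals $x_i$ and $t=\sum_ic_ix_iu_i$,
$$\sum_ic_ix_i^2-\|t\|^2=\sum_ic_i(x_i-u_i^\top t)^2\ge0.\tag{4}$$

**Lemma 3.** Suppose (3) holds, and let $\Gamma=\{y:u_i^\top y>0\text{ for all }i\}$. Then
$$\int_\Gamma\exp\Big(-\sum_ic_iu_i^\top y\Big)dy\le1.$$
If equality holds, any two linearly independent $u_i$ are orthogonal.

*Proof.* Define $\tau:(0,\infty)\to\mathbb R$ by $\int_{-\infty}^{\tau(t)}\mathrm e^{-\pi x^2}dx=1-\mathrm e^{-t}$, so that
$$\mathrm e^{-t}=\tau'(t)\,\mathrm e^{-\pi\tau(t)^2}.\tag{5}$$
Write $\tau_i=\tau(u_i^\top y)$ and $\tau_i'=\tau'(u_i^\top y)$, and set $F(y)=\sum_ic_i\tau_iu_i$. Its Jacobian $F'=\sum_ic_i\tau_i'u_iu_i^\top$ is positive definite, so $F$ is injective on the convex set $\Gamma$.

Let $\zeta_1,\dots,\zeta_N$ be orthonormal eigenvectors of $F'$. By (3) and the weighted arithmetic–geometric mean inequality, the $j$th eigenvalue satisfies
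$$\sum_ic_i(u_i^\top\zeta_j)^2\tau_i'\ge\prod_i(\tau_i')^{c_i(u_i^\top\zeta_j)^2}.$$
Multiplying over $j$ gives $\det F'\ge\prod_i(\tau_i')^{c_i}$. By (5), (4) and a change of variables, the integral in the lemma is at most
$$\int_\Gamma\det F'\;\mathrm e^{-\pi\sum_ic_i\tau_i^2}dy\le\int_\Gamma\det F'\;\mathrm e^{-\pi\|F\|^2}dy\le1.$$

Suppose equality holds. By continuity and (4), $\tau_i=u_i^\top F(y)$ throughout $\Gamma$. Differentiating gives $\tau_i'u_i=F'u_i$. Since $F'$ is symmetric, $(\tau_i'-\tau_j')u_i^\top u_j=0$.

If $u_i$ and $u_j$ are linearly independent, the pair $(u_i^\top y,u_j^\top y)$ ranges over a nonempty open set. If they were not orthogonal, $\tau'$ would then be constant on an interval. Taking logarithms in (5) would equate a linear function with a quadratic having nonzero leading coefficient, which is impossible. ∎

*Proof of Theorem 1.* Assume $|K|>0$ and put $N=J+1$. Write $C_g(p)=b_g^\top(1,2p_1-1,\dots,2p_J-1)^\top$. The two equalities in (1) are affine identities on a set of positive volume, so they hold on all of $\mathbb R^J$. Equivalently,
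$$\sum_gv_gb_g^\top=I_N.\tag{6}$$
Discard the strata with $b_g=0$. By (6), the remaining $b_g$ span $\mathbb R^N$.

Let $K^*=\{p:C_g(p)\ge0\text{ for all }g\}$, which contains $K$. Let $\Lambda=\{x\in\mathbb R^N:b_g^\top x\ge0\text{ for all }g\}$. The first row of (6) says that the first coordinate of $x$ is $x_0=\sum_gb_g^\top x$, which is nonnegative on $\Lambda$. The section of $\Lambda$ at $x_0=t>0$ is a translate of $2tK^*$. Hence
$$\int_\Lambda\exp\Big(-\sum_gb_g^\top x\Big)dx=2^J|K^*|\int_0^\infty t^J\mathrm e^{-t}dt=2^JJ!\,|K^*|.$$
Take $T$, $c_g$ and $u_g$ from Lemma 2, and substitute $x=Ty$. Lemma 3 gives
$$2^JJ!\,|K^*|\le|\det T|.\tag{7}$$

Multiplying (6) on the right by $T$ gives $T=\sum_gc_gv_gu_g^\top$. Thus the $j$th row of $T$, written as a column, is $t_j=\sum_gc_gv_{gj}u_g$. Since $v_{gj}=\pm1$, inequality (4) gives $\|t_j\|^2\le\sum_gc_g=N$. Hadamard's inequality now yields
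$$|\det T|\le\prod_j\|t_j\|\le N^{N/2}.\tag{8}$$
Combining (7) and (8) proves $|K|\le H_J$.

Suppose $|K|=H_J$. Then $|K^*\setminus K|=0$, and equality holds in (7) and (8). Equality in (8) gives $TT^\top=NI_N$. By (4), it also gives $v_{gj}=u_g^\top t_j$, that is, $v_g=Tu_g$.

Distinct $v_g$ have the same first coordinate, so any two of them are linearly independent. The same is then true of the $u_g$. By equality in Lemma 3, the $u_g$ are orthogonal. They span $\mathbb R^N$, so there are exactly $N$ of them. Since $T/\sqrt N$ is orthogonal, the corresponding $v_g$ are the rows of a Hadamard matrix. Multiplying (6) on the left by $v_g^\top$ gives $b_g=v_g/N$, which is (2).

Conversely, given a Hadamard matrix, the vectors $b_g=v_g/N$ for $g\in\mathcal H$ satisfy (6). So (2) gives the barycentric coordinates of the simplex $\operatorname{conv}\mathcal H$. Its volume is $N^{N/2}/(2^JJ!)=H_J$. ∎

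## S4 Proof of Theorem 2

*Part (a).* The case $d=0$ is Theorem 1, so let $d\ge1$ and $h=J+1+d$. Construct (2) for $h-1$ arms. Its simplex $\Sigma$ has volume $H_{h-1}$.

Fix the last $d$ survival probabilities at $1/2$ and marginalize over the last $d$ survival indicators. The result is an affine model for $J$ arms whose domain is a section of $\Sigma$. Its volume is
$$|K|=H_{h-1}\,f(1/2,\dots,1/2),\tag{9}$$
where $f$ is the density of the last $d$ coordinates of a uniform point in $\Sigma$.

Write the rows of the Hadamard matrix as $(1,\sigma_i^\top)$. Orthogonality of its columns gives $\sum_i\sigma_i=0$ and $\sum_i\sigma_i\sigma_i^\top=hI$. A uniform point in $\Sigma$ is $(\mathbf 1+\sum_i\beta_i\sigma_i)/2$, where $\beta$ is Dirichlet$(1,\dots,1)$. The covariance of $\beta$ is $(I-\mathbf 1\mathbf 1^\top/h)/\{h(h+1)\}$. Therefore $f$ has mean $(1/2,\dots,1/2)$ and covariance $I_d/\{4(h+1)\}$.

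The density $f$ is log-concave by the Brunn–Minkowski inequality. Jensen's inequality, and the fact that the normal distribution maximizes entropy for a given covariance, give
$$\log f(1/2,\dots,1/2)\ge\int f\log f\ge\frac d2\log\frac{2(h+1)}{\pi\mathrm e}.$$
For $1\le k\le h-1$, we also have
$$\frac{H_k}{H_{k-1}}=\frac{(1+1/k)^{k/2+1}}{2\sqrt{k+1}}\ge\Big(\frac{\mathrm e}{4h}\Big)^{1/2}.$$
Substituting both bounds in (9) gives $|K|\ge(2\pi)^{-d/2}H_J$.

Hadamard matrices exist for all multiples of four up to 664; the last of these orders was settled by Kharaghani and Tayfeh-Rezaie (2005). So for $J\le663$ we can take $d\le3$, and $(2\pi)^{3/2}<16$.

They also exist in order $\ell+1$ for every prime $\ell\equiv3\pmod4$ (Paley, 1933). The prime number theorem for arithmetic progressions therefore allows $d=o(J)$. Stirling's formula gives $H_J^{1/J}\sim\mathrm e/(2\sqrt J)$, which completes (a).

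*Part (b).* Monotonicity gives $V_2\ge1/2$. For the converse, take an affine model of positive area. Its set $K^*$ is the image of a plane section of the tetrahedron of stratum distributions under the map to margins. If $K^*$ is a triangle, its area is at most $1/2$, as for any triangle in the unit square.

Otherwise $K^*$ is a quadrilateral, and the plane strictly separates two vertices of the tetrahedron from the other two. Each diagonal of the section joins a pair of disjoint edges. The three such pairs map to the horizontal sides, the vertical sides and the diagonals of the square. The two diagonal vectors of $K^*$ thus have two different forms among
$$(x,1),\qquad(1,y),\qquad(x',y'),\qquad\text{where } |x|\le1,\ |y|\le1,\ |x'|+|y'|\le1.$$
The area is half the absolute value of their determinant. It is at most $1/2$ if the third form occurs.

In the remaining case, the plane separates $\{00,11\}$ from $\{10,01\}$. Its equation is $\alpha C_{00}+\beta C_{11}=\gamma C_{10}+\delta C_{01}$ with positive coefficients. Intersecting with the four edges gives
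$$x=\frac{\delta}{\beta+\delta}-\frac{\alpha}{\alpha+\gamma},\qquad y=\frac{\gamma}{\beta+\gamma}-\frac{\alpha}{\alpha+\delta}.$$
Both have the sign of $\gamma\delta-\alpha\beta$. Hence $0\le xy\le1$, and the area $(1-xy)/2$ is at most $1/2$.

*Part (c).* Use (9) with $h=8$ and $d=1$. The last coordinate is a sum of four of the eight Dirichlet weights, so it is Beta$(4,4)$ and $f(1/2)=35/16$. Since $H_7=32/7!$, we obtain $|K|=10/6!$.

A model using at most seven strata has $K$ inside their convex hull. The volume of that hull is at most $9/6!$, because the largest determinant of a $6\times6$ zero–one matrix is 9 (Williamson, 1946). ∎

## S5 Proof of Theorem 3

### S5.1 The width bound

Assume $|K|>0$, and let $\bar K=\operatorname{conv}K$. The change of variables $(q,u)\mapsto(q+u,q-u)$ gives $\int_{\bar K}|L_q|\,dq=2^{-J}|\bar K|^2$. So some $q$ has $|L_q|\ge2^{-J}|K|$. For this $q$, the function $h_q$ is a norm whose unit ball is the polar body $L_q^\circ$.

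Put $\eta=E\,h_q(A)$. By convexity, the average of $h_q$ over $[-1,1]^J$ is at most $\eta$. Jensen's inequality gives, for $t>0$,
$$J!\,|L_q^\circ|\,t^{-J}=\int_{\mathbb R^J}\mathrm e^{-th_q(x)}dx\ge2^J\mathrm e^{-t\eta}.$$

The Blaschke–Santaló inequality (Santaló, 1949) states that $|L||L^\circ|\le\pi^J/\Gamma(J/2+1)^2$ for an origin-symmetric convex body $L\subset\mathbb R^J$. Since $J!\le2^J\Gamma(J/2+1)^2$, it gives $J!\,|L_q^\circ|\le(2\pi)^J/|L_q|$. Taking $t=J/\eta$ yields $\eta\ge J|L_q|^{1/J}/(\pi\mathrm e)$. Hence $w(K)\ge2\eta/J\ge|K|^{1/J}/(\pi\mathrm e)$.

### S5.2 The lower bounds

We may assume $B(K)>0$. Fix $q\in\bar K$. For each $a\in\{-1,1\}^J$, choose $u_a\in L_q$ with $a^\top u_a=h_q(a)$. Let $\lambda_a$ be the equal mixture of two finitely supported distributions on $K$ with means $q+u_a$ and $q-u_a$. Then $\lambda_a$ has mean $q$, and the variance of $a^\top p$ under $\lambda_a$ is at least $h_q(a)^2$.

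Consider any full-data distribution in which $p(X)$ has distribution $\lambda_a$. Since $E(G\mid X)=p(X)$,
$$h_q(a)^2\le\operatorname{var}(a^\top G)\le\frac J4+\sum_{z\ne z'}a_za_{z'}(\theta_{zz'}-q_zq_{z'}).$$
Therefore
$$\operatorname{av}\,a_za_{z'}\theta_{zz'}\ \ge\ \phi(a):=\frac{h_q(a)^2-J/4}{J(J-1)}+\operatorname{av}\,a_za_{z'}q_zq_{z'}.\tag{10}$$
We have $E(A_zA_{z'})=0$ for $z\ne z'$, and $E\{h_q(A)^2\}\ge\{E\,h_q(A)\}^2$. It follows that $\sup_qE\phi(A)\ge B(K)$. It suffices to prove (a) and (b) with $E\phi(A)$ in place of $B(K)$, for each $q$ at which this quantity is positive.

*Part (a).* We may assume $\widehat\theta_{zz'}\in[0,1]$. Draw $A$, and then draw $p$ from Lemma 1 with $D=[0,1)$ and $\lambda_1=\lambda_{-1}=\lambda_A$. For every member of $\mathcal M$ producing $P_{p,s}$, inequality (10) bounds the loss below by
$$\phi(A)-\operatorname{av}A_zA_{z'}\widehat\theta_{zz'}.$$
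Given $A$, the sample distribution is within total variation distance $n^2/(2M)$ of $P_{q,s}^n$, which does not depend on $A$. The second term is bounded by one in absolute value, so its mean is at most $n^2/M$ in absolute value. Thus $\sup_{\mathcal M}R_\theta\ge E\phi(A)-n^2/M$. Let $M\to\infty$.

*Part (b).* Put $C_{zz'}=\sum_{g:g_z=g_{z'}=1}C_g$ and $\theta^a_{zz'}=\int C_{zz'}\,d\lambda_a$. If $A'$ is an independent copy of $A$, then (10) gives
$$E\operatorname{av}|\theta^A_{zz'}-\theta^{A'}_{zz'}|\ge E\operatorname{av}A_zA_{z'}(\theta^A_{zz'}-\theta^{A'}_{zz'})\ge E\phi(A).$$
A uniformly random $s$ has $s_z\ne s_{z'}$ with probability $1/2$. So there are $a$, $a'$ and $s$ with
$$\operatorname{av}\,\mathbf 1(s_z\ne s_{z'})\,|\theta^a_{zz'}-\theta^{a'}_{zz'}|\ge E\phi(A)/2.\tag{11}$$

Apply Lemma 1 on $D=[0,1)$ twice, once with $(\lambda_1,\lambda_{-1})=(\lambda_a,\lambda_{a'})$ and once with the order reversed. In both constructions $\theta_{zz'}=(\theta^a_{zz'}+\theta^{a'}_{zz'})/2$. They have opposite values of
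$$\theta_{zz'}\Delta_{zz'}=\pm(s_z-s_{z'})(\theta^a_{zz'}-\theta^{a'}_{zz'})/4.$$
By the triangle inequality and (11), the two losses of any estimate sum to at least $E\phi(A)/2$. The two mixtures are within total variation distance $n^2/M$. One of the two average risks is therefore at least $(1-n^2/M)E\phi(A)/4$. Let $M\to\infty$.

### S5.3 The upper bounds

Let $\varphi$ have coordinates $\varphi_z=\mathbf 1(Z=z)S/\pi_z$, so that $E(\varphi\mid X)=p(X)$. Suppose an affine function $\ell$ satisfies $|\ell-C_{zz'}|\le b$ on $K$. Define
$$\widehat\theta=\mathbb P_n\,\ell(\varphi),\qquad \widehat N=\mathbb P_n\big[\ell(\varphi)\{m_z(X)-m_{z'}(X)\}\big].$$
Because $|m_z-m_{z'}|\le1$, these estimate $\theta_{zz'}$ and $\theta_{zz'}\Delta_{zz'}$ with mean absolute error at most $b+O(n^{-1/2})$.

Let $\widehat\Delta$ minimize $|\widehat\theta t-\widehat N|$ over $t\in[-1,1]$. Since $|\Delta_{zz'}|\le1$, comparison with $t=\Delta_{zz'}$ gives
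$$\theta_{zz'}|\widehat\Delta-\Delta_{zz'}|\le2\big(|\widehat\theta-\theta_{zz'}|+|\widehat N-\theta_{zz'}\Delta_{zz'}|\big).$$
The two risks are thus at most $b+O(n^{-1/2})$ and $4b+O(n^{-1/2})$.

For an affine model, take $\ell=C_{zz'}$ and $b=0$. Under conditional independence, $C_{zz'}(p)=p_zp_{z'}$. Take $\ell(p)=(p_z+p_{z'})/2-1/4$. The error is $(p_z-1/2)(p_{z'}-1/2)$, so $b=r^2/4$ on the central cube. ∎
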